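# A First-Moment Proof for Refitted Cross-Validation in Ultrahigh Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fan and Li (2018) showed that, in a sparse additive model, the refitted cross-validation estimator of the error variance has the same limit law as the average of the unobserved squared errors. We give a short and self-contained proof. Its probabilistic part is one bound on a conditional first absolute moment, followed by Markov's inequality and the classical central limit theorem. It needs no variance formula for quadratic forms and no eigenvalue bound. It also dispenses with their density condition, allows heteroscedastic errors and admits larger selected models. The same decomposition, together with Hoeffding's inequality, proves their companion theorem on the naive estimator for a wider range of dimensions.

**Key words:** B-splines, Data splitting, Refitted cross-validation, Sparse additive model, Variance estimation

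## 1 Introduction

Tests and prediction intervals in regression depend on an estimate of the noise level. When predictors far outnumber observations, a natural plan is to screen them and then compute the residual variance of the reduced model. Screening, however, favors predictors that happen to resemble the realized noise, so this estimate tends to be too small. Fan, Guo and Hao (2012) addressed the problem in linear models by refitted cross-validation (RCV), in which one half of the sample selects the model and the other half fits it. Chen, Fan and Li (2018), hereafter CFL, carried the method to additive models fitted by B-splines. Their main result, Theorem 2, is the asymptotic normality of the RCV estimator. Their Theorem 1 identifies the factor by which the naive estimator is shrunk.

Related results concern other estimators. Belloni, Chernozhukov and Wang (2014) estimated the noise level by the square-root Lasso, allowing approximation error and heteroscedasticity. Chatterjee and Jafarov (2015) bounded the mean absolute error of a variance estimator based on the cross-validated Lasso. Law and Ritov (2020) obtained the oracle limit law for exponentially weighted estimators, with sub-Gaussian errors and no compatibility condition. They also noted that a correction of $o(\sqrt n)$ degrees of freedom does not affect the limit. Newey and Robins (2018) described the own-observation bias of spline estimators with $K$ terms, which has order $K/\sqrt n$ after scaling. For the theorem of CFL itself, we know of no proof other than theirs.

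That proof follows Fan, Guo and Hao (2012) in centering the fitted noise $\boldsymbol\varepsilon^T\mathbf P\boldsymbol\varepsilon$ and computing its variance, by way of a four-index sum and several trace identities. CFL treat the cross term between noise and approximation error in their proof of Theorem 1. There they use Bernstein's inequality and a lower bound on the smallest eigenvalue of the spline Gram matrix. That bound rests on five supplementary lemmas and on results of Stone (1985) and Zhou, Shen and Wolfe (1998).

Our starting point is a restatement of their hypothesis. If $\widehat s$ predictors are selected, each with $d_n$ basis functions, their condition on $\widehat s$ says exactly that $\widehat s^{\,2}d_n=o(\sqrt n)$. The fitted noise is nonnegative and has conditional mean $O(\widehat s d_n)$, so it is negligible without being centered. The cross term is a single linear form in the errors, provided that the projection is applied to the regression function and not to the noise. One first moment therefore controls both terms.

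We obtain two results. (a) The main theorem of CFL follows from the identity (2.3) and the moment bound (A.4), under weaker hypotheses. (b) Their Theorem 1 follows from the same identity and a union bound. The tools are standard. Conditioning on the other half of the sample and applying Markov's inequality is the usual device in cross-fitting (Chernozhukov et al., 2018). The spline approximation argument is that of de Boor (1968, 1978), and we reproduce it in full. Union bounds weighted by model size are familiar from Barron, Birgé and Massart (1999). Our contribution is to show that these tools suffice.

Section 2 defines the estimators and states the results, and Section 3 compares the two proofs. The proofs are in the Appendix. The main theorem needs only Lemma 1 and Section A.2.

## 2 Error variance estimation after screening

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be a random sample from the model

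$$
Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\sum_{j=1}^p f_j(X_j), \tag{2.1}
$$

where $\mathbf x=(X_1,\dots,X_p)^T\in[a,b]^p$, $\mathrm E(\varepsilon\mid\mathbf x)=0$ and $\mathrm E\varepsilon^2=\sigma^2>0$. Like CFL, we set the intercept to zero. The marginal law of $\varepsilon$ is fixed, while $p$, the $f_j$ and the law of $\mathbf x$ may change with $n$. The active set is $\mathcal D^*=\{j:\mathrm Ef_j^2(X_j)>0\}$, and $s=|\mathcal D^*|$. We write $\|\cdot\|$ for the Euclidean norm.

### 2.1 Refitted cross-validation

For each $j$, let $B_{j1},\dots,B_{jd_n}$ be the B-spline basis of fixed degree $l$ on $[a,b]$, with knots that may depend on $j$. Consider fitting the predictors in $\mathcal D\subset\{1,\dots,p\}$ to the observations in $\mathcal I\subset\{1,\dots,n\}$ by least squares. Let $\mathbf Y$, $\mathbf f$ and $\boldsymbol\varepsilon$ have entries $Y_i$, $f(\mathbf x_i)$ and $\varepsilon_i$ for $i\in\mathcal I$. Let $\mathbf P$ be the orthogonal projection onto the span of the vectors

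$$
\big(B_{jk}(X_{ij})\big)_{i\in\mathcal I},\qquad j\in\mathcal D,\quad 1\le k\le d_n .
$$

These vectors may be linearly dependent, but in all cases $\operatorname{tr}\mathbf P\le|\mathcal D|\,d_n$. The part of the signal that the fit cannot reproduce is

$$
\mathbf w=(\mathbf I-\mathbf P)\mathbf f . \tag{2.2}
$$

The residual vector is $(\mathbf I-\mathbf P)\mathbf Y=(\mathbf I-\mathbf P)\boldsymbol\varepsilon+\mathbf w$. Since $\mathbf P\mathbf w=\mathbf 0$, the residual sum of squares is

$$
\mathrm{RSS}(\mathcal I,\mathcal D)=\|\boldsymbol\varepsilon\|^2-\|\mathbf P\boldsymbol\varepsilon\|^2+2\,\mathbf w^T\boldsymbol\varepsilon+\|\mathbf w\|^2 . \tag{2.3}
$$

The naive method uses the whole sample both to select a set $\widehat{\mathcal D}$ of size $\widehat s$ and to fit it. With $\mathbf P$ and $\boldsymbol\varepsilon$ taken from this fit, put

$$
\widehat\sigma^2_{\widehat{\mathcal D}}=\frac{\mathrm{RSS}(\{1,\dots,n\},\widehat{\mathcal D})}{n-\widehat s\,d_n},\qquad
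\widehat\gamma_n^2=\frac{\|\mathbf P\boldsymbol\varepsilon\|^2}{\|\boldsymbol\varepsilon\|^2}.
$$

For RCV, split the indices, independently of the data, into sets $\mathcal I_1$ and $\mathcal I_2$ of size $n/2$. For $t=1,2$, let $\widehat{\mathcal D}_t$ be a set of size $\widehat s_t$ selected from the observations in $\mathcal I_t$ alone. Put

$$
\widehat\sigma_t^2=\frac{\mathrm{RSS}(\mathcal I_t,\widehat{\mathcal D}_{3-t})}{n/2-\widehat s_{3-t}\,d_n},\qquad
\widehat\sigma^2_{\mathrm{RCV}}=\frac{\widehat\sigma_1^2+\widehat\sigma_2^2}{2}.
$$

The selection rules are arbitrary. A selected set has the *sure screening property* (Fan and Lv, 2008) if it contains $\mathcal D^*$ with probability tending to one.

### 2.2 Sampling properties

We use the first two of the three conditions of CFL.

**(C1)** $\mathrm E\{\exp(A_1|\varepsilon|)\mid\mathbf x\}\le A_2$ for positive constants $A_1$ and $A_2$.

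**(C2)** There are an integer $r\le l$ and constants $\alpha\in(0,1]$ and $L>0$, with $d=r+\alpha\ge2$, such that every $f_j$ is $r$ times differentiable and

$$
|f_j^{(r)}(x)-f_j^{(r)}(y)|\le L|x-y|^\alpha,\qquad x,y\in[a,b].
$$

Moreover $d_n\asymp n^{1/(2d+1)}$, and the largest gap $h$ between adjacent knots, over all $j$, is $O(1/d_n)$.

Because $e^x\ge x^2/2$ for $x\ge0$, Condition (C1) gives

$$
\mathrm E(\varepsilon^2\mid\mathbf x)\le\tau^2:=2A_2/A_1^2 . \tag{2.4}
$$

It also gives $\mathrm E\varepsilon^4<\infty$, so the central limit theorem yields

$$
\frac1{\sqrt n}\sum_{i=1}^n(\varepsilon_i^2-\sigma^2)\xrightarrow{\mathcal L}\mathcal N(0,\mathrm E\varepsilon^4-\sigma^4). \tag{2.5}
$$

Smoothness enters only through the following approximation bound.

**Lemma 1.** *Under (C2), there is a constant $C_0$, not depending on $n$, such that almost surely $\|\mathbf w\|^2\le C_0\,s^2d_n$ for every $\mathcal I$ and every $\mathcal D\supset\mathcal D^*$.*

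The theorems are numbered as in CFL.

**Theorem 1.** *Assume (C1) and (C2). Suppose that $\widehat{\mathcal D}$ has the sure screening property and that $1/(1-\widehat\gamma_n^2)=O_p(1)$.*

*(i) If $(\widehat s+s^2)d_n=o_p(n)$, then $\widehat\sigma^2_{\widehat{\mathcal D}}/(1-\widehat\gamma_n^2)\to\sigma^2$ in probability.*

*(ii) If $(\widehat s+s^2)d_n=o_p(\sqrt n)$ and $s^2\,\widehat s\,d_n\log(np)\log^2n=o_p(n)$, then*

$$
\sqrt n\,\Big\{\widehat\sigma^2_{\widehat{\mathcal D}}/(1-\widehat\gamma_n^2)-\sigma^2\Big\}\xrightarrow{\mathcal L}\mathcal N(0,\mathrm E\varepsilon^4-\sigma^4).
$$

The factor $1-\widehat\gamma_n^2$ is unobservable. The main theorem says that refitting removes it.

**Theorem 2.** *Assume (C1) and (C2). Suppose that $\widehat{\mathcal D}_1$ and $\widehat{\mathcal D}_2$ have the sure screening property and that*

$$
(\widehat s_1+\widehat s_2+s^2)\,d_n=o_p(\sqrt n). \tag{2.6}
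$$

*Then $\widehat\sigma^2_{\mathrm{RCV}}=n^{-1}\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2})$, and*

$$
\sqrt n\,(\widehat\sigma^2_{\mathrm{RCV}}-\sigma^2)\xrightarrow{\mathcal L}\mathcal N(0,\mathrm E\varepsilon^4-\sigma^4).
$$

**Remark 1.** We check that these statements contain those of CFL.

(a) In Theorem 2, CFL assume $\widehat s_t=o\big(n^{(2d-1)/\{4(2d+1)\}}\big)$ for $t=1,2$. This is equivalent to $\widehat s_t^{\,2}d_n=o(\sqrt n)$, because

$$
\frac{2d-1}{2(2d+1)}+\frac1{2d+1}=\frac12 .
$$

Sure screening gives $s\le\widehat s_t$ with probability tending to one, so (2.6) follows. Condition (2.6) imposes their rate only on the true size $s$, and doubles the exponent allowed for the selected sizes. For $d=2$, it admits $\widehat s_t=o(n^{3/10})$ in place of $o(n^{3/20})$.

(b) In Theorem 1, CFL assume $\limsup\widehat\gamma_n^2<1$, $\widehat s=O_p(\log n)$ and $\log p=O(n^\zeta)$, with $0\le\zeta<1$ in (i) and $0\le\zeta<3/(2d+1)$ in (ii). Then $1/(1-\widehat\gamma_n^2)=O_p(1)$ and $s=O(\log n)$, so $(\widehat s+s^2)d_n=o_p(\sqrt n)$. Part (i) therefore holds for every $p$. Also,

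$$
s^2\,\widehat s\,d_n\log(np)\log^2n=O_p\big(n^{\zeta+1/(2d+1)}\log^6n\big).
$$

Part (ii) therefore holds for all $\zeta<2d/(2d+1)$. This includes their range, since $d\ge2$.

(c) We have made explicit three conventions on which the proofs of CFL rely. First, $\mathrm E(\varepsilon\mid\mathbf x)=0$ follows from the independence of errors and predictors used in their Section A.2. Second, they write the optimal order of $d_n$ with an $O$, but use it as an exact order when they bound $d_n^{-2d}$. Some lower bound is necessary, since a fixed spline space leaves a fixed bias. Third, $h=O(1/d_n)$ is the usual knot condition behind the approximation rate that they quote.

(d) Their Condition (C3), which bounds the joint and marginal densities of the predictors above and below, is not needed. The proof of Theorem 2 uses (C1) only through (2.4) and $\mathrm E\varepsilon^4<\infty$, so it also covers errors without exponential moments.

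## 3 Discussions

The table sets the two arguments side by side. Equation and lemma numbers in the middle column refer to the manuscript of CFL dated August 1, 2016.

| Term in (2.3) | CFL | Present proof |
|---|---|---|
| Approximation error | Spline rate quoted from Stone (1985) | The same rate, proved in Lemma 1 |
| Fitted noise, RCV | Centering, fourth-order expansion and trace inequalities, (A.20)–(A.22) | Conditional mean at most $\tau^2\operatorname{tr}\mathbf P$ |
| Cross term, RCV | Not displayed in their Section A.2 | Variance of one linear form |
| Cross term, naive estimator | Their Lemma 1, Lemmas S.1–S.5, spline eigenvalue bounds and two uses of Bernstein's inequality | Cauchy–Schwarz for (i); truncation and Hoeffding's inequality for (ii) |

Working directly with projections also removes the need for a Gram matrix of full rank. This is convenient because the B-splines of each predictor sum to one, so the complete bases of two predictors are always linearly dependent.

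The first-moment argument requires $o(\sqrt n)$ fitted parameters. This covers the whole range of the theorem of CFL. For larger models, such as those of size $o(n)$ in the linear theory of Fan, Guo and Hao (2012), the correction for degrees of freedom matters and the variance calculation becomes useful. We have not reproved the upper bound on $\widehat\gamma_n^2$ in Lemma 1 of CFL, since neither theorem asserts it and our proofs do not use it.

## Appendix: Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix $j$ and put $H=(l+1)h$. For $0\le q\le l$, let $\mathcal S^q$ be the space of piecewise polynomials of degree at most $q$ on the knots of predictor $j$, with $q-1$ continuous derivatives. For $q=0$ these are the step functions. The B-splines $B_k$ of $\mathcal S^q$ are nonnegative and sum to one on $[a,b]$, and each is supported on at most $q+1$ adjacent knot intervals (de Boor, 1978, Chapter IX). Choose $\xi_k\in[a,b]$ in the support of $B_k$. For any function $g$ and any $x\in[a,b]$,

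$$
\Big|g(x)-\sum_kg(\xi_k)B_k(x)\Big|\le\sum_kB_k(x)\,|g(x)-g(\xi_k)|\le\sup_{|y-z|\le H}|g(y)-g(z)|. \tag{A.1}
$$

In particular, $f_j^{(r)}$ is uniformly within $LH^\alpha$ of an element of $\mathcal S^{l-r}$.

Now suppose that $g'$ is continuous and uniformly within $M$ of some $u\in\mathcal S^{q-1}$. An antiderivative $U$ of $u$ lies in $\mathcal S^q$, and $g-U$ is Lipschitz with constant $M$. By (A.1) applied to $g-U$, the function $g$ is uniformly within $MH$ of an element of $\mathcal S^q$. After $r$ such steps, $f_j$ is uniformly within $LH^d$ of an element of $\mathcal S^l$.

Sum these approximants over $j\in\mathcal D^*$ and evaluate the sum at $\mathbf x_i$, $i\in\mathcal I$. Since $\mathcal D\supset\mathcal D^*$, the resulting vector lies in the range of $\mathbf P$. It differs from $\mathbf f$ by at most $sLH^d$ in each entry. As $\|\mathbf w\|$ is the distance from $\mathbf f$ to that range,

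$$
\|\mathbf w\|^2\le n\,s^2L^2H^{2d}\le C_0\,s^2d_n ,
$$

where the last step uses $H=O(1/d_n)$ and $n=O(d_n^{2d+1})$. ∎

**Proof of Theorem 1.** Write $\mathbf w_{\mathcal D}$ for the vector (2.2) when $\mathcal D$ is fitted to the whole sample, and let $\mathbf w=\mathbf w_{\widehat{\mathcal D}}$. By (2.3),

$$
\frac{\widehat\sigma^2_{\widehat{\mathcal D}}}{1-\widehat\gamma_n^2}
=\frac1{n-\widehat s\,d_n}\left\{\|\boldsymbol\varepsilon\|^2+\frac{2\,\mathbf w^T\boldsymbol\varepsilon+\|\mathbf w\|^2}{1-\widehat\gamma_n^2}\right\}. \tag{A.2}
$$

By Lemma 1 and sure screening, $\|\mathbf w\|^2\le C_0s^2d_n$ with probability tending to one.

(i) Here $\|\mathbf w\|^2=o_p(n)$, and hence $|\mathbf w^T\boldsymbol\varepsilon|\le\|\mathbf w\|\,\|\boldsymbol\varepsilon\|=o_p(n)$. Since $\widehat s d_n=o_p(n)$, the claim follows from (A.2) and the law of large numbers.

(ii) Now $\|\mathbf w\|^2$ and $\widehat s d_n$ are $o_p(\sqrt n)$. By (A.2) and (2.5), it suffices to show that $\mathbf w^T\boldsymbol\varepsilon=o_p(\sqrt n)$.

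Condition on $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$. This fixes every $\mathbf w_{\mathcal D}$ and leaves the errors independent. Put

$$
T=2A_1^{-1}\log n,\qquad \widetilde\varepsilon_i=\varepsilon_i\,1(|\varepsilon_i|\le T),\qquad m_i=\mathrm E(\widetilde\varepsilon_i\mid\mathbf X).
$$

By (C1), $\Pr(|\varepsilon_i|>T\mid\mathbf X)\le A_2/n^2$. Thus $\widetilde{\boldsymbol\varepsilon}=\boldsymbol\varepsilon$ except with probability at most $A_2/n$. Since $m_i=-\mathrm E\{\varepsilon_i1(|\varepsilon_i|>T)\mid\mathbf X\}$, the Cauchy–Schwarz inequality and (2.4) give $\|\mathbf m\|^2\le\tau^2A_2/n$.

The inequality of Hoeffding (1963) states that, for independent $Z_i$ with $|Z_i|\le c_i$ and any $z>0$,

$$
\Pr\Big\{\Big|\sum_i(Z_i-\mathrm EZ_i)\Big|>\Big(2z\sum_ic_i^2\Big)^{1/2}\Big\}\le2e^{-z}.
$$

Apply it to $\mathbf w_{\mathcal D}^T(\widetilde{\boldsymbol\varepsilon}-\mathbf m)$ with $z=|\mathcal D|\log(np)$, for each nonempty $\mathcal D$. There are at most $p^k$ sets of size $k$, so the exceptional probabilities sum to at most $\sum_{k\ge1}2p^k(np)^{-k}=2/(n-1)$. Hence, with probability tending to one, all nonempty $\mathcal D$ satisfy

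$$
|\mathbf w_{\mathcal D}^T\boldsymbol\varepsilon|\le\|\mathbf w_{\mathcal D}\|\Big\{T\sqrt{2|\mathcal D|\log(np)}+\tau\sqrt{A_2/n}\Big\}. \tag{A.3}
$$

If $\widehat{\mathcal D}$ is empty and contains $\mathcal D^*$, then $\mathbf w=\mathbf 0$. If it is nonempty, take $\mathcal D=\widehat{\mathcal D}$ in (A.3). It follows that, for a constant $C$ and with probability tending to one,

$$
(\mathbf w^T\boldsymbol\varepsilon)^2\le C\,s^2d_n\,\widehat s\,\log(np)\log^2n .
$$

The right side is $o_p(n)$ by hypothesis. ∎

### A.2 Proof of Theorem 2

Fix $t\in\{1,2\}$ and consider the fit of $\widehat{\mathcal D}_{3-t}$ to $\mathcal I_t$. Write RSS for its residual sum of squares and put $K=\widehat s_{3-t}d_n$. Let $\mathcal G$ be the $\sigma$-field generated by the split, all the predictors, and $\widehat{\mathcal D}_{3-t}$. Then $\mathbf P$, $\mathbf w$ and $K$ are $\mathcal G$-measurable.

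Because $\widehat{\mathcal D}_{3-t}$ is selected from the other half, the errors $\varepsilon_i$, $i\in\mathcal I_t$, are conditionally independent given $\mathcal G$, with mean zero and variance at most $\tau^2$. Therefore

$$
\mathrm E\big(\|\mathbf P\boldsymbol\varepsilon\|^2\mid\mathcal G\big)=\sum_{i\in\mathcal I_t}P_{ii}\,\mathrm E(\varepsilon_i^2\mid\mathcal G)\le\tau^2K,
\qquad
\mathrm E\big\{(\mathbf w^T\boldsymbol\varepsilon)^2\mid\mathcal G\big\}\le\tau^2\|\mathbf w\|^2 .
$$

Inserting these bounds in (2.3) gives

$$
\mathrm E\Big(\big|\mathrm{RSS}-\|\boldsymbol\varepsilon\|^2\big|\;\Big|\;\mathcal G\Big)\le W:=\tau^2K+2\tau\|\mathbf w\|+\|\mathbf w\|^2 . \tag{A.4}
$$

Lemma 1, sure screening and (2.6) show that $W=o_p(\sqrt n)$. For each $\eta>0$, the conditional Markov inequality and bounded convergence then give

$$
\Pr\Big(\big|\mathrm{RSS}-\|\boldsymbol\varepsilon\|^2\big|>\eta\sqrt n\Big)\le\mathrm E\min\Big\{1,\frac{W}{\eta\sqrt n}\Big\}\longrightarrow0 .
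$$

Since $K=o_p(\sqrt n)$ and $\|\boldsymbol\varepsilon\|^2=O_p(n)$,

$$
\widehat\sigma_t^2=\frac{\|\boldsymbol\varepsilon\|^2+o_p(\sqrt n)}{n/2-K}=\frac2n\sum_{i\in\mathcal I_t}\varepsilon_i^2+o_p(n^{-1/2}).
$$

Averaging over $t=1,2$ yields $\widehat\sigma^2_{\mathrm{RCV}}=n^{-1}\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2})$. The limit law follows from (2.5). ∎

## References

[1] Barron, A., Birgé, L. and Massart, P. (1999), "Risk bounds for model selection via penalization," *Probability Theory and Related Fields*, 113, 301–413.

[2] Belloni, A., Chernozhukov, V. and Wang, L. (2014), "Pivotal estimation via square-root Lasso in nonparametric regression," *The Annals of Statistics*, 42, 757–788.

[3] Chatterjee, S. and Jafarov, J. (2015), "Prediction error of cross-validated Lasso," arXiv:1502.06291.

[4] Chen, Z., Fan, J. and Li, R. (2018), "Error variance estimation in ultrahigh-dimensional additive models," *Journal of the American Statistical Association*, 113, 315–327. Cited here from the manuscript of August 1, 2016.

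[5] Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018), "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, 21, C1–C68.

[6] de Boor, C. (1968), "On uniform approximation by splines," *Journal of Approximation Theory*, 1, 219–235.

[7] de Boor, C. (1978), *A Practical Guide to Splines*, New York: Springer-Verlag.

[8] Fan, J., Guo, S. and Hao, N. (2012), "Variance estimation using refitted cross-validation in ultrahigh dimensional regression," *Journal of the Royal Statistical Society, Series B*, 74, 37–65.

[9] Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

[10] Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

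[11] Law, M. and Ritov, Y. (2020), "Inference without compatibility," arXiv:1903.06295.

[12] Newey, W. K. and Robins, J. M. (2018), "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

[13] Stone, C. J. (1985), "Additive regression and other nonparametric models," *The Annals of Statistics*, 13, 689–705.

[14] Zhou, S., Shen, X. and Wolfe, D. A. (1998), "Local asymptotics for regression splines and confidence regions," *The Annals of Statistics*, 26, 1760–1782.
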